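\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}\def\mR{{\mathbb R}}
\def\mB{{\mathbb B}}\def\mI{{\mathbb I}}\def\mZ{{\mathbb Z}}
\def\cF{{\mathcal F}}\def\1{{\mathbf 1}}\def\eps{\epsilon}
\def\e{{\rm e}}\def\ii{{\rm i}}\def\dif{\,{\rm d}}
\def\dist{\operatorname{dist}}\def\Im{\operatorname{Im}}

\begin{document}

\title[Transport maps for heavy-tailed distributions]
{Half a Moment Is the Sharp Threshold for Stochastic Transport Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how heavy the tails may be in X.~Zhang's constructions of transport maps by ODEs and SDEs. His stochastic transport map from an arbitrary source was obtained for compactly supported targets. We prove that a finite moment of order $1/2$ is enough, and that no assumption is needed in dimension one. The exponent $1/2$ is sharp in every dimension $d\ge2$: there are a continuous compactly supported source density and a Gaussian mixture with all moments of order less than $1/2$ for which the SDE has no strong solution. We also show that the SDE can be started from every point, for every source, exactly when the target has all exponential moments. For the ODE we remove all moment assumptions for a class of sources that includes the Gaussian, Student and Cauchy laws.
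\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Transport Maps}
Let $\mu$ and $\nu$ be probability measures on $\mR^d$. A measurable map $T$ transports $\mu$ to $\nu$ if $T(\xi_0)\sim\nu$ whenever $\xi_0\sim\mu$. A stochastic transport map may also use a Brownian motion $W$ independent of $\xi_0$, and one requires $T(\xi_0,W)\sim\nu$. Zhang \cite{Zh} obtained maps of both kinds as terminal values of differential equations with explicit drifts. His deterministic map needs at least a first moment of both measures. His stochastic map allows any $\mu$, but then $\nu$ must have compact support.

\subsection{Diffusion Models and Heavy Tails}
The equations in question are those of flow matching and bridge matching. One joins a source sample to a target sample by a segment or by a Brownian bridge, and averages the drift over all paths that pass through a given point at a given time. A weak solution of the averaged equation gives only a coupling of $\mu$ and $\nu$. To obtain a map, the solution has to be determined by the initial point and the noise.

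Heavy tails put this at risk at the \emph{initial} time, as the following heuristic shows. A fraction $q$ of the target lying at distance $M$ crosses a unit region at times of order $1/M$, and can displace the solution by about $q$. By then the noise has smoothed the source only at scale $M^{-1/2}$. The resulting shear can have size $q\sqrt M$, which points to $\nu(|x|>M)\approx M^{-1/2}$ as the critical tail. We prove that this is correct up to logarithmic factors.

\subsection{Main Results}
Let $\xi_0\sim\mu$ and $\eta\sim\nu$ be independent, unless another joint law is explicitly allowed. Let $Z\sim N(0,\mI_d)$ be independent of $(\xi_0,\eta)$. We fix $\sigma,\beta\in C^1([0,1])$ with
\[
\boxed{\sigma_t+\beta_t=1,\quad \beta_0=0,\quad \beta_1=1,\quad \beta_t'>0\ \text{ on }(0,1).}
\]
For $\eps\ge0$, let $\mu_t$ be the law of
\[
I_t:=\sigma_t\xi_0+\beta_t\eta+\sqrt{\eps\beta_t\sigma_t}\,Z ,
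\]
so that $\mu_0=\mu$ and $\mu_1=\nu$. When $\eps=0$ we assume that $\mu$ has a positive density $\rho_0$. Write $\phi_s$ for the density of $N(0,s\mI_d)$, and put
\begin{equation}\label{drift}
b_t(x):=\frac{\beta_t'\,\mE[(\eta-x)k_t(x)]}{\sigma_t\,\mE k_t(x)},\qquad
k_t(x):=\begin{cases}\rho_0((x-\beta_t\eta)/\sigma_t),&\eps=0,\\
\phi_{\eps\beta_t\sigma_t}(x-\sigma_t\xi_0-\beta_t\eta),&\eps>0.\end{cases}
\end{equation}
In all cases considered below, for almost every $t$ the numerator converges absolutely for all $x$ (Lemma \ref{Lip}). We set $b_t=0$ at the remaining times. We study
\begin{equation}\label{SDE}
X_t=X_0+\int_0^tb_r(X_r)\dif r+\int_0^t\sqrt{\eps\beta_r'}\dif W_r ,
\end{equation}
which is the equation of \cite[Sections 3.1 and 3.2]{Zh}.

A \emph{solution} is a continuous process, adapted to a filtration for which $W$ is a Brownian motion, that satisfies \eqref{SDE} with an absolutely convergent drift integral. It is \emph{strong} if it is adapted to the completed filtration of $(X_0,W)$. It is \emph{regular} if ${\rm Law}(X_t)\le C\mu_t$ for some constant $C$ and all $t<1$.

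Our first result concerns the ODE.

\begin{theorem}\label{ThODE}
Let $\eps=0$, $\rho_0\in C^1$ and $0<\rho_0\le K$. Suppose that one of the following holds:
\begin{enumerate}[\rm(A)]
\item $\rho_0(x)+|\nabla\rho_0(x)|\le K(1+|x|)^{-\gamma}$ for some $\gamma>1$, and $\nu$ is {\bf arbitrary};
\item $|\nabla\rho_0(x)|\le K(1+|x|)^{p-1}$ and $\mE|\eta|^p<\infty$ for some $p\ge1$.
\end{enumerate}
Then from each $x_0$ there is a unique maximal solution $X_t(x_0)$, $0\le t<\zeta(x_0)\le1$, and $X_t(\cdot)$ is $C^1$ on the open set $\{\zeta>t\}$. Moreover:
\begin{enumerate}[\rm(i)]
\item For almost every $x_0$ we have $\zeta(x_0)=1$ and the trajectory has finite length, hence a limit $X_1(x_0)$. For all $t\in[0,1]$ and $q\ge1$,
\[
X_t(\xi_0)\sim\mu_t,\qquad \|X_t(\xi_0)-X_1(\xi_0)\|_q\le\sigma_t\|\xi_0-\eta\|_q .
\]
In particular, $X_1$ is a {\bf transport map} from $\mu$ to $\nu$.
\item We have $\zeta\equiv1$ if, in addition,
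\begin{equation}\label{mono}
(1+|z|)\rho_0(z)\le K(1+|x|)\rho_0(x)\quad\text{whenever }|z|\ge K(1+|x|).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Nondegenerate Gaussian, Student and Cauchy densities satisfy (A) and \eqref{mono}, so they are transported to every probability measure on $\mR^d$. The hypotheses of \cite[Theorem 1.1]{Zh} are (B) together with $\mE|\xi_0|^p<\infty$; they exclude the Cauchy source simulated in \cite[Remark 1.3]{Zh}. That theorem also asserts $\zeta\equiv1$ without a condition such as \eqref{mono}. Example \ref{Blow} shows that this assertion is false, so ``almost every'' cannot be dropped from (i).
\end{remark}

The next two theorems are the main results of the paper.

\begin{theorem}\label{ThSDE}
Let $\eps>0$. Let $\mu$ be arbitrary, and allow any joint law of $(\xi_0,\eta)$. Suppose that $d=1$, or that $\mE|\eta|^{1/2}<\infty$, or more generally that
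\begin{equation}\label{H}
\liminf_{N\to\infty}\frac{H(N)}{\sqrt{\log N}}=0,\qquad
H(N):=1+\mE\sqrt{|\eta|\wedge|\eta-\xi_0|\wedge N}.
\end{equation}
\begin{enumerate}[\rm(i)]
\item Two regular solutions of \eqref{SDE} with the same $X_0$ and $W$ coincide.
\item There is a measurable map $F$ such that, for $\mu$-almost every $x_0$, the process $X(x_0):=F(x_0,W)$ is a strong solution on the closed interval $[0,1]$ starting from $x_0$.
\item If $W$ is independent of $\xi_0$, then for all $t\in[0,1]$ and $q\ge1$ we have $X_t(\xi_0)\sim\mu_t$ and
\begin{equation}\label{rate}
\|X_t(\xi_0)-X_1(\xi_0)\|_q\le\sigma_t\|\xi_0-\eta\|_q+3\|Z\|_q\sqrt{\eps\sigma_t}.
\end{equation}
In particular, $X_1$ is a {\bf stochastic transport map} from $\mu$ to $\nu$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{ThSharp}
Let $\eps>0$ and $d\ge2$. There exist a law $\mu$ with a continuous compactly supported density and a countable mixture $\nu$ of Gaussians with covariance $\eps\mI_d$ such that
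\begin{equation}\label{tail}
\mP(|\eta|>M)\le CM^{-1/2}(\log M)^{23},\qquad M\ge2,
\end{equation}
and such that \eqref{SDE} with $X_0\sim\mu$ has the following properties.
\begin{enumerate}[\rm(i)]
\item It has a solution with marginals $\mu_t$, but no strong solution, regular or not.
\item For no solution on $[0,1]$ is $X_1$ a measurable function of $(X_0,W)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{tail}, $\mE|\eta|^\alpha<\infty$ for all $\alpha<1/2$. On the other hand, \eqref{H} holds as soon as $\mP(|\eta|>M)=o(M^{-1/2}(\log M)^{-1/2})$. Thus the moment threshold is exactly $1/2$, and the endpoint is on the good side. We do not determine the exact logarithmic correction.
\end{remark}

Theorem \ref{ThSDE} concerns $\mu$-almost every initial point, which is what a transport map requires. In \cite[Theorem 1.4]{Zh} the equation is solved from every point. This stronger property has its own threshold.

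\begin{theorem}\label{ThAll}
Let $\eps>0$ and fix $\nu$. Equation \eqref{SDE} has a solution from every $x_0\in\mR^d$, for every $\mu$, if and only if
\begin{equation}\label{exp}
\mE\e^{\lambda|\eta|}<\infty\quad\text{for all }\lambda>0.
\end{equation}
In that case $X(x_0)$ is strong, is pathwise unique among all solutions and exists on $[0,1]$; the variable $X_t(x_0)$ has a density for $0<t<1$; and Theorem \ref{ThSDE}(iii) holds. If $\mE\e^{a|\eta|^2}<\infty$ for some $a>0$, then $X_t(x_0)$ has a version that is jointly continuous on $[0,1)\times\mR^d$.
\end{theorem}

\subsection{Related Results and Our Contributions}
The drift \eqref{drift} comes from rectified flows \cite{LGL}, stochastic interpolants \cite{ABE} and mixtures of diffusion bridges \cite{Pe}. For the ODE, Hertrich, Chambolle and Delon \cite{HCD} give a uniqueness criterion for measures with finite second moments. Mena, Kuchibhotla and Wasserman \cite{MKW} treat log-concave densities and densities on bounded convex sets, and Cont \cite{Co} applies the DiPerna--Lions theory to probability flow equations. Heavy-tailed sources are analyzed in \cite{GBM} under a polynomial bound on the target density, and in \cite{ZZCL} under second moment conditions.

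For the SDE, the mimicking theorem \cite{BS} and the superposition principle \cite{Tr} give weak solutions when the drift is integrable; see \cite{BRS} for a weaker condition. Sampling errors are estimated in \cite{GCD} under eighth moments, and Han \cite{Han} studies Brownian interpolant samplers in terms of moments of the displacement. Besides bounded targets, \cite[Theorem 3.11]{Zh} gives strong uniqueness in two cases: a Dirac source under \eqref{exp}, and a source and target as in (B). The closest negative result is that of Hess-Childs and Rowan \cite{HR}, who construct drifts for which pathwise uniqueness fails under additive Brownian noise.

To our knowledge, the following points are new.
\begin{itemize}
\item Strong solutions exist for arbitrary sources and couplings, below the first moment. The basic observation is that a straight line has bounded length inside a ball, however fast it is traversed.
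\item Strong existence can fail for the exact drift \eqref{drift} of an independent coupling. Here only the two marginals may be chosen, and the example matches the positive result.
\item The targets for which every source and every starting point are admissible are characterized, and the ODE is solved without moments.
\end{itemize}

Several tools are borrowed. Changes of variables in the superposition principle are studied in \cite{KrS}. Integrating a two-point Lipschitz bound against the law of the solution is the method of Crippa and De Lellis \cite{CD}, developed for SDEs in \cite{CJ} among others. Lemma \ref{Ham} is a classical gradient estimate \cite{Ha,JZ}. The counterexample combines Tsirelson's recursion of phases \cite{Ts} with the alternating sine shears of Pierrehumbert \cite{Pi}. The bound \eqref{rate} is proved as in \cite{Zh}; the computation gives the constant $3$ in place of the $2$ printed there.

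\subsection{Organization of this Paper}
Section 2 constructs weak solutions without moments. Section 3 proves Theorems \ref{ThODE}, \ref{ThSDE} and \ref{ThAll}. Section 4 proves Theorem \ref{ThSharp}. Three Gaussian lemmas are collected in the Appendix.

\subsection{Notations}
\begin{itemize}
\item $\|\cdot\|_q$ is the norm of $L^q(\mP)$, possibly infinite, and $\mB_R:=\{|x|\le R\}$.
\item $K_0$ is a constant with $\mP(|\xi_0|+|\eta|\le K_0)\ge1/2$.
\item $C$ denotes a finite constant that may change from line to line.
\end{itemize}

\section{The Superposition Principle without Moments}

After dividing space by $\sqrt\eps$ when $\eps>0$, we assume from now on that $\eps\in\{0,1\}$. We often use the variables
\[
s=\frac{\beta_t}{\sigma_t}\in[0,\infty),\qquad Y_s=\frac{X_t}{\sigma_t},\qquad
B_s=\int_0^t\frac{\sqrt{\beta_r'}}{\sigma_r}\dif W_r .
\]
Since ${\rm d}s=\beta_t'\sigma_t^{-2}\dif t$, the process $B$ is a Brownian motion. It generates the filtration of $W$, up to the time change. Equation \eqref{SDE} on $[0,1)$ is equivalent to
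\begin{equation}\label{Y}
Y_s=Y_0+\int_0^sD_r(Y_r)\dif r+\eps B_s,\qquad
D_s(y):=\frac{\mE[\eta\,\kappa_s(y)]}{p_s(y)},\quad p_s:=\mE\kappa_s ,
\end{equation}
where $\kappa_s(y)=\rho_0(y-s\eta)$ if $\eps=0$, and $\kappa_s(y)=\phi_s(y-\xi_0-s\eta)$ if $\eps=1$. The function $p_s$ is the density of
\[
J_s:=I_t/\sigma_t=\xi_0+s\eta+\eps\sqrt s\,Z .
\]
In this section, either $\eps=1$ and the joint law of $(\xi_0,\eta)$ is arbitrary, or $\eps=0$ and the hypotheses of Theorem \ref{ThODE} hold.

\begin{lemma}\label{Lip}
For almost every $s$, the field $D_s$ is well defined and $C^1$. For all $R,T<\infty$,
\[
\int_a^T\sup_{\mB_R}\big(|D_s|+|\nabla D_s|\big)\dif s<\infty ,
\]
where $a>0$ is arbitrary if $\eps=1$, and $a=0$ if $\eps=0$.
\end{lemma}

\begin{proof}
Restricting the expectation to $\{|\xi_0|+|\eta|\le K_0\}$ shows that $p_s(y)$ is bounded away from zero on $[a,T]\times\mB_R$. Let $M_s:=\sup_{\mB_R}(\kappa_s+|\nabla\kappa_s|)$. By dominated convergence and the quotient rule, it suffices to prove
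\[
\sup_{s\in[a,T]}\mE M_s<\infty,\qquad \int_a^T\mE[|\eta|M_s]\dif s<\infty .
\]
Under (B), both follow from $M_s\le C(1+|\eta|)^{p-1}$. In the other cases $M_s\le C(1+|u+s\eta|)^{-\gamma}$, with $u=0$ under (A), and with $u=\xi_0$ and $\gamma=2$ if $\eps=1$. It remains to note that
\[
\int_\mR|\eta|(1+|u+s\eta|)^{-\gamma}\dif s\le\frac2{\gamma-1}\qquad\text{for all }u,\eta\in\mR^d.\qedhere
\]
\end{proof}

By Gronwall's inequality, applied forward and backward in time, \emph{two solutions of \eqref{Y} with the same noise path that meet at some time $s>0$ are identical.}

\begin{proposition}\label{Weak}
Equation \eqref{SDE} has a solution on $[0,1]$ with $X_t\sim\mu_t$ for every $t$. Any such solution satisfies
\[
\|X_t-X_1\|_q\le\sigma_t\|\xi_0-\eta\|_q+3\|Z\|_q\sqrt{\eps\sigma_t},\qquad q\ge1.
\]
\end{proposition}

\begin{proof}
We use \cite[Theorem 2.5]{Tr}: if a narrowly continuous curve $(m_t)_{t\in[0,1]}$ of probability measures solves a Fokker--Planck equation whose Borel drift and diffusion matrix belong to $L^1(m_t({\rm d}x)\dif t)$, then the associated martingale problem has a solution on $C([0,1];\mR^d)$ with marginals $m_t$. Our drift need not be integrable, so we first compress space.

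Put
\[
A_t:=\beta_t'\,\frac{\eta-I_t}{\sigma_t}=\beta_t'\Big(\eta-\xi_0-\sqrt{\eps\beta_t/\sigma_t}\,Z\Big).
\]
By Bayes' formula, $b_t(x)$ is the mean of the conditional law of $A_t$ given $I_t=x$, for almost every $t$. Moreover,
\begin{equation}\label{dI}
I_t'=A_t+\frac{\sqrt\eps\,\beta_t'}{2\sqrt{\beta_t\sigma_t}}\,Z,\qquad
\int_0^1\frac{\beta_t'\dif t}{2\sqrt{\beta_t\sigma_t}}=\frac\pi2 .
\end{equation}
Let $\Xi:=|\xi_0|+|\eta|+|Z|$. Choose $R_n\ge2^n$ with $\mE\arctan(\Xi/R_n)\le2^{-n}$, and set
\[
\psi(r):=\sum_{n\ge1}\arctan(r/R_n).
\]
This is a smooth odd diffeomorphism of $\mR$ with $0<\psi'\le1$, $|\psi''|\le1$ and $\mE\psi(\Xi)\le1$.

Each coordinate $I^i_t$ is a convex or concave function of $\beta_t$, so it has at most two intervals of monotonicity. Since $|I_t^i|\le\Xi$, we obtain $\int_0^1\psi'(I^i_t)|(I_t^i)'|\dif t\le4\psi(\Xi)$. With \eqref{dI} this gives
\begin{equation}\label{int}
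\int_0^1\!\!\int\psi'(x_i)|b^i_t(x)|\,\mu_t({\rm d}x)\dif t
\le\mE\int_0^1\psi'(I^i_t)|A^i_t|\dif t\le4+\frac\pi2\mE|Z| .
\end{equation}
For $f\in C_c^\infty$ we have $|\partial_if(x)|\le C\psi'(x_i)$, so Fubini's theorem applies to the time derivative of $f(I_t)$. Gaussian integration by parts in \eqref{dI} then yields
\[
\partial_t\mu_t=\tfrac12\eps\beta_t'\Delta\mu_t-{\rm div}(b_t\mu_t).
\]

Let $\Psi(x):=(\psi(x_1),\dots,\psi(x_d))$. The curve $\Psi_\#\mu_t$ solves the Fokker--Planck equation whose drift and diffusion matrix at the point $\Psi(x)$ are
\[
\big(\psi'(x_i)b_t^i(x)+\tfrac12\eps\beta_t'\psi''(x_i)\big)_{i\le d}
\quad\text{and}\quad \eps\beta_t'\,{\rm diag}\big(\psi'(x_i)^2\big).
\]
These are integrable by \eqref{int}. We obtain a weak solution $\widehat X$ of the corresponding SDE on $[0,1]$. Its paths are bounded, so It\^o's formula shows that $X:=\Psi^{-1}(\widehat X)$ solves \eqref{SDE}, with $\int_0^1|b_t(X_t)|\dif t<\infty$ almost surely.

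Finally, Jensen's inequality gives
\[
\|b_r(X_r)\|_q\le\|A_r\|_q\le\beta_r'\big(\|\xi_0-\eta\|_q+\sqrt{\eps/\sigma_r}\,\|Z\|_q\big).
\]
Integrate over $[t,1]$, and add the norm $\sqrt{\eps\sigma_t}\|Z\|_q$ of the stochastic integral.
\end{proof}

\section{Transport Maps: ODE and SDE Approaches}

\subsection{Forward ODE Approach: Targets without Moments}

\begin{proof}[Proof of Theorem \ref{ThODE}]
By Lemma \ref{Lip}, $D\in L^1([0,T];C^1(\mB_R))$ for all $T$ and $R$. Carath\'eodory's theory gives unique maximal solutions and their $C^1$ dependence on the initial point. The paths of the process in Proposition \ref{Weak} are absolutely continuous solutions on $[0,1]$. By uniqueness they equal $X_t(X_0)$. Since $\rho_0>0$, this proves (i).

For (ii), let $0<s\le T$, $r:=|y|+TK_0$ and $m:=\min_{\mB_r}\rho_0$. Then $p_s(y)\ge m/2$. By \eqref{mono}, $|z|\rho_0(z)\le K(1+r)m$ whenever $|z|\ge K(1+r)$. Splitting according to the size of $z=y-s\eta$, we get
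\[
|y-sD_s(y)|\le\frac{\mE[|z|\rho_0(z)]}{p_s(y)}\le K(1+r)\frac{p_s(y)+m}{p_s(y)}\le3K(1+r).
\]
Thus $D$ has linear growth on every compact time interval in $(0,\infty)$. A solution exists for a positive time, and it cannot blow up afterwards.
\end{proof}

\begin{example}\label{Blow}
Let $d=2$ and $h(r):=(1+r^2)^{1/4}$. Take
\[
\rho_0(y)\propto\exp\Big(-h(y_2)-\frac{(y_1+h(y_2)^2)^2}{h(y_2)}\Big),\qquad \eta=(|U|,U),
\]
where $U$ has density proportional to $\e^{-h}$. Then $\rho_0$ is a positive Schwartz function, and $\mu$ and $\nu$ have all moments. By symmetry, $D_s(a,0)=(v_s(a),0)$, where $v_s(a)\ge0$ is the average of $|r|$ with respect to the weight
\[
\exp\Big(-h(r)-h(sr)-\frac{(a+\theta)^2}{h(sr)}\Big)\dif r,\qquad \theta:=\sqrt{1+s^2r^2}-s|r|\in[0,1].
\]
Let $s\in[1,2]$ and let $a$ be large. The interval $[a^2,a^2+1]$ has weight at least $\e^{-Ca}$. For fixed $\delta>0$, the set $\{|r|\le\delta a^2\}$ has weight at most $C\e^{-a/(2\sqrt\delta)}$. Taking $\delta$ small, we obtain $v_s(a)\ge\delta a^2/2$ for all large $a$. Hence the solution from $(a,0)$ blows up before $s=2$ when $a$ is large.
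\end{example}

\subsection{Forward SDE Approach: Half a Moment Is Enough}
In the rest of the paper $\eps=1$. Define $\Lambda_s\ge0$ by
\begin{equation}\label{Lam}
p_s(y)=(2\pi s)^{-d/2}\e^{-\Lambda_s(y)^2/2},
\end{equation}
and, for fixed $s$, put
\[
Z_y:=\frac{y-\xi_0-s\eta}{\sqrt s},\qquad
w_y:=\frac{\kappa_s(y)}{p_s(y)}=\e^{(\Lambda_s(y)^2-|Z_y|^2)/2}.
\]
We need two lemmas. The first replaces a uniform Lipschitz bound.

\begin{lemma}\label{Two}
Let $\Theta_s(y):=s^{-1/2}\,\mE\big[|\eta|\,w_y\,(1+|Z_y|+\Lambda_s(y))\big]$. For almost every $s>0$,
\[
|D_s(x)-D_s(y)|\le|x-y|\big(\Theta_s(x)+\Theta_s(y)\big),\qquad x,y\in\mR^d .
\]
\end{lemma}

\begin{proof}
Let $h:=|x-y|/\sqrt s$. We claim that
\[
(w_y-w_x)^+\le h\,w_y\,(1+|Z_y|+\Lambda_s(y)).
\]
This is clear if $h\ge1$. If $h\le1$, then Lemma \ref{Ham} and $|Z_x-Z_y|=h$ give
\[
\log\frac{w_y}{w_x}=\frac{\Lambda_s(y)^2-\Lambda_s(x)^2}2+\frac{|Z_x|^2-|Z_y|^2}2
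\le h\Lambda_s(y)+h|Z_y|+\frac{h^2}2 ,
\]
and the claim follows from $w_y-w_x\le w_y\log(w_y/w_x)$. Now exchange $x$ and $y$, add the two bounds, and use $D_s(x)-D_s(y)=\mE[\eta(w_x-w_y)]$.
\end{proof}

The second lemma is where the exponent $1/2$ enters.

\begin{lemma}\label{Pass}
Let $R\ge1$, $N\ge3$ and $\delta:=N^{-1/4}$. With $C$ independent of $N$,
\begin{align}
\int_0^\delta\!\!\int_{\mB_R}|D_s|\,p_s\dif y\dif s&\le C\sqrt\delta\,H(N),\label{early}\\
\int_\delta^1\!\!\int_{\mB_R}\Theta_s\,p_s\dif y\dif s&\le C\sqrt{\log N}\,H(N).\label{late}
\end{align}
\end{lemma}

\begin{proof}
Let $r:=R+|Z|$ and $S:=\{s\in[0,1]:|J_s|\le R\}$. For $s\in S$ we have $|\xi_0+s\eta|\le r$. Hence the Lebesgue measure of $S$ satisfies $|\eta||S|\le2r$. Since $\int_Ss^{-1/2}\dif s\le2\sqrt{|S|}$, it follows that
\[
\int_S|\eta|\Big[(s\vee N^{-1})^{-1/2}+\sqrt N\,\1_{|\eta|>N}\Big]\dif s\le5r\sqrt{|\eta|\wedge N}.
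\]
If $S$ is not empty, the identity $(1+s)\eta=(\xi_0+s\eta)+(\eta-\xi_0)$ shows that $|\eta|\le r+|\eta-\xi_0|$. Because $Z$ is independent of $(\xi_0,\eta)$, we conclude that
\begin{equation}\label{pass}
\mE\int_S(1+|Z|)\,|\eta|\Big[(s\vee N^{-1})^{-1/2}+\sqrt N\,\1_{|\eta|>N}\Big]\dif s\le CH(N).
\end{equation}
The left side of \eqref{early} is at most $\mE\int_{S\cap[0,\delta]}|\eta|\dif s$. Since $\delta\ge N^{-1}$, \eqref{early} follows from \eqref{pass}.

The left side of \eqref{late} equals
\[
\mE\int_{S\cap[\delta,1]}s^{-1/2}|\eta|\big(1+|Z|+\Lambda_s(J_s)\big)\dif s .
\]
The terms with $1+|Z|$ are bounded by \eqref{pass}. For the last term, let $L:=\sqrt{(d+4)\log N}$ and distinguish three cases.
\begin{itemize}
\item The part where $\Lambda_s(J_s)\le L$ is at most $CLH(N)$, by \eqref{pass}.
\item By \eqref{Lam}, the part where $\Lambda_s(J_s)>L$ and $|\eta|\le N$ is at most
\[
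N\delta^{-1/2}\int_\delta^1\!\!\int_{\mB_R}\1_{\Lambda_s>L}\,\Lambda_s\,p_s\dif y\dif s
\le CN\delta^{-(d+1)/2}L\e^{-L^2/2}\le C .
\]
\item By Lemma \ref{Ham}, $s^{-1/2}\Lambda_s\le C/\delta$ on $[\delta,1]\times\mB_R$. So the part where $|\eta|>N$ is at most $C\delta^{-1}N^{-1/2}H(N)\le CH(N)$, by \eqref{pass}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThSDE}]
Let $Y$ and $\widetilde Y$ solve \eqref{Y} with the same $Y_0$ and $B$, and suppose that their laws at each time $s>0$ have densities bounded by $Cp_s$. For (i), it suffices to show that $Y_1=\widetilde Y_1$ almost surely.

\smallskip\noindent{\sf Step 1: uniqueness under \eqref{H}.}
Let $\Omega_R$ be the event that both paths stay in $\mB_R$ on $[0,1]$, and let $\Delta_s:=|Y_s-\widetilde Y_s|$. By Lemma \ref{Two} and Gronwall's inequality,
\[
\Delta_1\le\Delta_\delta\,\e^{\Sigma_\delta},\qquad
\Sigma_\delta:=\int_\delta^1\big(\Theta_s(Y_s)+\Theta_s(\widetilde Y_s)\big)\dif s .
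\]
The noise cancels in the difference, so $\Delta_\delta\le\int_0^\delta(|D_s(Y_s)|+|D_s(\widetilde Y_s)|)\dif s$. Let $N\to\infty$ along a sequence with $H(N)=o(\sqrt{\log N})$, and take $\delta=N^{-1/4}$. Lemma \ref{Pass} gives
\[
\mE[\1_{\Omega_R}\Delta_\delta]=o(\delta^{1/4}),\qquad
\mE[\1_{\Omega_R}\Sigma_\delta]=o(\log(1/\delta)).
\]
By Markov's inequality, on $\Omega_R$ and outside an event whose probability tends to zero, we have $\Delta_\delta\le\delta^{1/4}$ and $\e^{\Sigma_\delta}\le\delta^{-1/8}$. Thus $\Delta_1=0$ almost surely on $\Omega_R$. Let $R\to\infty$.

\smallskip\noindent{\sf Step 2: uniqueness for $d=1$.}
Fix a noise path. To each point from which two different solutions on $[0,1]$ start, assign the open interval between the values of two such solutions at $s=1$. Solutions from different points never meet, so these nonempty intervals are disjoint. Hence there are only countably many such points. Since $Y_0$ is independent of $B$, conditioning on $B$ shows that $Y_1=\widetilde Y_1$ almost surely on the event that $Y_0$ is not an atom of its law.

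Conditioning on an atom preserves regularity, so we may now assume $Y_0=x_0$. The two paths do not cross. Replacing them by their minimum and maximum, we may also assume $Y\le\widetilde Y$. For $L>1$, the length argument of Lemma \ref{Pass} and dominated convergence give, as $s\to0$,
\[
\mE\int_0^s|D_r(Y_r)|\1_{|Y_r-x_0|\le L\sqrt s}\dif r
\le C\,\mE\Big[(s|\eta|)\wedge\big(2\sqrt s(L+|Z|)\big)\Big]=o(\sqrt s).
\]
If the integral on the left is less than $\sqrt s$ and $\sup_{r\le s}|B_r|\le(L-1)\sqrt s$, then $|Y_r-x_0|<L\sqrt s$ for all $r\le s$. Since $L$ is arbitrary,
\[
s^{-1/2}\sup_{r\le s}|Y_r-x_0-B_r|\to0\quad\text{in probability}.
\]
The same holds for $\widetilde Y$.

Let $(Y',B')$ and $(Y'',B'')$ be independent copies of $(Y,B)$ and $(\widetilde Y,B)$. Then $(Y'_{sr}-Y''_{sr})/\sqrt{2s}$, $r\in[0,1]$, converges in law to a Brownian motion, which takes both signs. So $Y'$ and $Y''$ almost surely meet in $(0,1)$. Let $\tau_\delta$ be their first meeting time after $\delta>0$. By uniqueness at positive times, $Y_1'$ and $Y_1''$ have the same conditional law given $\cF_{\tau_\delta}$ on $\{\tau_\delta\le1\}$. Since $\mP(\tau_\delta\le1)\to1$ as $\delta\to0$, the variables $Y_1$ and $\widetilde Y_1$ have the same law. They are ordered, hence equal.

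\smallskip\noindent{\sf Step 3: the map.}
Take the solution of Proposition \ref{Weak}. The Yamada--Watanabe construction \cite[Section 5.3.D]{KS} gives two copies of it that have the same $(X_0,W)$, are conditionally independent given $(X_0,W)$, and solve \eqref{SDE} in a common filtration. Both are regular, so they coincide by (i). Therefore $X=F(X_0,W)$ for a measurable map $F$. Such a solution is strong, because $\cF_t$ is independent of the increments of $W$ after time $t$. Fubini's theorem gives (ii), and (iii) follows from Proposition \ref{Weak}.
\end{proof}

\subsection{Forward SDE Approach: Starting from Any Point}
We use the following known result. For a bounded Borel drift and additive Brownian noise, there is a pathwise unique strong solution from every point \cite{Ve}, and it has a version that is jointly continuous in time and in the initial point \cite{MNP}.

\begin{proof}[Proof of Theorem \ref{ThAll}]
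{\sf Sufficiency.} Let $u_s:=\mu*\phi_s$. By independence, $D_s(y)=\mE[\eta w]$ with $w:=u_s(y-s\eta)/\mE u_s(y-s\eta)$. Lemma \ref{Ham} with $U=\xi_0$ gives, for $0<s\le T$,
\[
-C(1+|y|)|\eta|-\tfrac12s|\eta|^2\le\log\frac{u_s(y-s\eta)}{u_s(y)}\le C(1+|y|)|\eta| .
\]
Using the lower bound on the event $\{|\eta|\le K_0\}$, we find
\begin{equation}\label{wb}
\log w\le C(1+|y|)(1+|\eta|).
\end{equation}
Under \eqref{exp}, $D$ is therefore bounded on each set $(0,T]\times\mB_R$. By localization, from every $x_0$ there is a pathwise unique strong solution up to an explosion time $\tau>0$. By Girsanov's theorem for the truncated drifts, the law of $Y_s$ on $\{\tau>s\}$ is absolutely continuous.

Fix $s>0$. Call $y$ good if the solution started from $y$ at time $s$ almost surely yields a solution of \eqref{SDE} up to and including $t=1$. By Proposition \ref{Weak} and uniqueness, $p_s$-almost every $y$ is good. Since $p_s>0$, Lebesgue-almost every $y$ is good. By the Markov property, the solution from $x_0$ extends to $[0,1]$ almost surely on $\{\tau>s\}$. Letting $s\to0$ proves existence on $[0,1]$ and the assertion on densities. By uniqueness, this solution agrees with that of Theorem \ref{ThSDE} for $\mu$-almost every $x_0$.

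Now assume $\mE\e^{a|\eta|^2}<\infty$, and put $m:=(\mE[|\eta|^2w])^{1/2}$. The entropy inequality and \eqref{wb} give
\[
am^2\le\log\mE\e^{a|\eta|^2}+\mE[w\log w]\le C(1+|y|)(1+m).
\]
Hence $|D_s(y)|\le m\le C(1+|y|)$ for $s\le T$. The continuous flows of the drifts $D\1_{\mB_n}$ are then bounded by $C(1+|x_0|+\sup_{[0,T]}|B|)$, uniformly in $n$. Almost surely, on any ball of initial points they are independent of $n$ for large $n$: this holds first for rational points, and then for all points by continuity. This gives the continuous version.

\smallskip\noindent{\sf Necessity.} If \eqref{exp} fails, then $\mE\e^{x_0\cdot\eta}=\infty$ for some $x_0$. Take $\mu=\delta_0$. Then $D_s=\nabla\log h_s$, where
\[
h_s(y):=\mE\e^{y\cdot\eta-s|\eta|^2/2},\qquad \partial_sh+\tfrac12\Delta h=0\quad(s>0).
\]
Suppose that $Y$ is a solution from $x_0$ on some interval $[0,s_0]$. By It\^o's formula, $M_s:=1/h_s(Y_s)$ is a positive local martingale on $[\delta,s_0]$ for each $\delta>0$. By Fatou's lemma, $M_\delta\to0$ almost surely as $\delta\to0$. For every $c>0$ we obtain
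\[
\mP(M_{s_0}\ge c)\le\mE[1\wedge(M_\delta/c)]\to0 .
\]
This contradicts $M_{s_0}>0$.
\end{proof}

\section{A Gaussian Mixture without a Stochastic Transport Map}

We work in $d=2$ until the last step. The source will be constant on a square and will carry fine ripples at some distance from it. Rare, distant components of the target drag these ripples across the square, alternately in the two coordinate directions. Each passage acts as a shear that amplifies the effect of the preceding one.

\subsection{The Source, the Target and the Drift}
Let $e_k:=(1,0)$ for even $k$ and $e_k:=(0,1)$ for odd $k$. Set
\[
\boxed{\ell_k:=(k!)^{-14},\quad s_k:=\ell_k^2,\quad T_k:=10s_k,\quad
q_k:=k^9\ell_{k-1}=k^{23}\ell_k,\quad v_k:=e_k/s_k.}
\]
Choose $\chi\in C_c^\infty((-7,7);[0,1])$ with $\chi=1$ on $[-6,6]$, and $0\le g\in C_c^\infty((-1,1))$ with $\int g=1$. Let
\[
g_k(r):=k^{-3}g(k(r+4)).
\]
Then $g_k$ is supported in $(-4-1/k,-4+1/k)$, $\int g_k=k^{-4}$ and $\sum_k\|g_k\|_{C^1}<\infty$. Fix $k_*\ge4$ so large that $\sum_{k\ge k_*}\|g_k\|_\infty\le1/2$ and $\sum_{k\ge k_*}q_k\le1/4$. All sums below are over indices at least $k_*$.

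The source density is
\[
\rho_0(y):=c\,\chi(y_1)\chi(y_2)\Big(1+\sum_kg_k(y\cdot e_k)\sin\frac{y\cdot e_{k+1}}{\ell_k}\Big),
\]
where $c$ is a normalizing constant. It is continuous, compactly supported, and equal to $c$ on $[-3,3]^2$. The target is the law of $\eta:=V+G$, where $G\sim N(0,\mI_2)$ is independent of $V$ and
\[
\mP(V=v_k)=\mP(V=-v_k)=q_k,\qquad \mP(V=0)=1-2\sum_kq_k .
\]
Note that $\sum_{j\ge k}q_j\le2q_k$. Given a large $M$, let $k$ be the least index with $|v_k|>M/2$. Then $k\le C\log M$ and
\[
\mP(|V|>M/2)\le4q_k\le Ck^{23}M^{-1/2}.
\]
This proves \eqref{tail}.

Let $Q:=(-1,1)^2$ and
\[
S_{k,s}(a,z):=\chi(a)+\sum_{j\equiv k\ ({\rm mod}\ 2)}g_j(a)\,\e^{-s/(2s_j)}\sin(z/\ell_j).
\]
These functions are bounded and Lipschitz in $a$, uniformly in $k$, $s$ and $z$. In this section the constants in $O(\cdot)$ depend only on $\chi$, $g$ and $k_*$.

\begin{lemma}\label{Shear}
For $k\ge k_*$, $s\in[T_{k+1},T_k]$ and $y=ae_k+ze_{k+1}\in Q$,
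\begin{equation}\label{shear}
D_s(y)=\frac{q_k}{s_k}\Big[S_{k,s}(a-s/s_k,z)-\chi(a+s/s_k)+O(q_k)\Big]e_k+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $u_s:=\rho_0*\phi_{s+s^2}$. Gaussian integration by parts in $G$ gives
\begin{equation}\label{Dsplit}
p_s(y)=\mE u_s(y-sV),\qquad
D_s(y)=\frac{\mE[Vu_s(y-sV)]-s\nabla p_s(y)}{p_s(y)} .
\end{equation}
Since $\rho_0$ is bounded, $s\nabla p_s=O(\sqrt s)$. We examine the contribution of each pair $\pm v_j$.

If $j<k$, then $s|v_j|\le1$, so $y\pm sv_j\in[-2,2]^2$. Chebyshev's inequality gives $u_s=c+O(s)$ on this square. The leading terms of the pair cancel, and its contribution to the numerator is $O(q_j|v_j|s)=O(q_j)$. The same estimate for $u_s$ shows that
\[
p_s(y)=c+O(s)+O\Big(\sum_{j\ge k}q_j\Big)=c+O(q_k).
\]
Also $p_s(y)\ge u_s(y)/2$ is bounded away from zero.

If $j>k$, then $s|v_j|\ge10$, so the points $y\pm sv_j$ are at distance at least $s|v_j|/5$ from the support of $\rho_0$. By Chebyshev's inequality, $u_s(y\pm sv_j)\le C/(s|v_j|^2)$. The pair again contributes $O(q_j)$.

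It remains to consider $j=k$. On the strip $|z|\le3$ we have $\rho_0(ae_k+ze_{k+1})=cS_{k,0}(a,z)$ for all $a\in\mR$. Thus $u_s=cS_{k,0}*\phi_{s+s^2}+O(s)$ for $|z|\le1$. Convolution in $a$ changes $S_{k,0}$ by $O(\sqrt s)$. Convolution in $z$ multiplies its $j$th term by $\e^{-(s+s^2)/(2s_j)}=\e^{-s/(2s_j)}+O(s)$. Hence
\[
u_s(ae_k+ze_{k+1})=cS_{k,s}(a,z)+O(\sqrt s),\qquad a\in\mR,\ |z|\le1 .
\]
Finally, $\sqrt s=O(q_k)$, and $S_{k,s}(a,z)=\chi(a)$ for $a\ge-1$. Substituting into \eqref{Dsplit} gives \eqref{shear}.
\end{proof}

\subsection{A Recursion for the Phases}
Let $w$ be a continuous path with $w_0=0$, and let $y$ satisfy
\[
y_s=y_0+\int_0^sD_r(y_r)\dif r+w_s .
\]
Define
\[
\varphi_k:=\frac{(y_{T_{k+1}}-w_{T_{k+1}})\cdot e_{k+1}}{\ell_k},\qquad
\Gamma_k(y_0,w):=\int_2^6g_k(y_0\cdot e_k-u)\,\e^{-u/2}\exp\Big(\ii\,\frac{w_{us_k}\cdot e_{k+1}}{\ell_k}\Big)\dif u .
\]
For $y_0\in Q$ and every $j\ge k_*$, the function $u\mapsto g_j(y_0\cdot e_k-u)$ is supported in $(2,6)$.

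\begin{lemma}\label{Rec}
There are functions $c_k:Q\to\mR$, $k>k_*$, with the following property. If $y_s\in Q$ and $|w_s|\le2k\ell_k$ for all $s\le T_k$, then
\[
\varphi_{k-1}=c_k(y_0)+k^9\Im\big(\e^{\ii\varphi_k}\Gamma_k(y_0,w)\big)+O(k^{-5}).
\]
\end{lemma}

\begin{proof}
Summing \eqref{shear} over the earlier time intervals gives
\[
\int_0^{T_j}|D_s(y_s)|\dif s=O(q_j),\qquad j\ge k.
\]
Write $y_s=a_se_k+z_se_{k+1}$, and let $s=us_k\in[T_{k+1},T_k]$. On this interval the component of the drift along $e_{k+1}$ is $O(1)$. Since $q_{k+1}=(k+1)^9\ell_k$, we have
\[
a_s=a_0+O(q_k),\qquad
z_s=\ell_k\varphi_k+w_s\cdot e_{k+1}+O(s_k),\qquad z_s=z_0+O(k^9\ell_k).
\]
In the bracket in \eqref{shear}, replacing $a_s$ by $a_0$ costs $O(q_k)$. We then treat the terms of $S_{k,s}$ as follows.
\begin{itemize}
\item For $j\le k-2$, replacing $z_s$ by $z_0$ costs $O(k^9\ell_k/\ell_{k-2})=O(k^{-19})$ in total.
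\item The terms with $j\ge k+2$ vanish unless $u\ge2$. Their sum is therefore $O(\e^{-s_k/s_{k+2}})=O(k^{-19})$.
\item For $j=k$, replacing $z_s/\ell_k$ by $\varphi_k+w_s\cdot e_{k+1}/\ell_k$ costs $O(\ell_k)$.
\end{itemize}
So the bracket is the sum of a function of $(k,y_0,u)$ alone and of
\[
g_k(a_0-u)\,\e^{-u/2}\sin\big(\varphi_k+w_{us_k}\cdot e_{k+1}/\ell_k\big)+O(k^{-19}).
\]
Insert this into
\[
\ell_{k-1}\varphi_{k-1}=a_0+O(q_{k+1})+\int_{T_{k+1}}^{T_k}D_s(y_s)\cdot e_k\dif s .
\]
The result follows because $q_k/\ell_{k-1}=k^9$ and $(q_{k+1}+s_k)/\ell_{k-1}=O(k^{-5})$.
\end{proof}

\subsection{Nonexistence of Strong Solutions}

\begin{proof}[Proof of Theorem \ref{ThSharp}]
A solution with marginals $\mu_t$ exists by Proposition \ref{Weak}. Suppose that there is a strong solution with initial law $\mu$. Write it, for $s\in[0,1]$, as $Y=F(Y_0,B)$, and let $(\cF_s)$ be the completed filtration of $(Y_0,B)$.

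\smallskip\noindent{\sf Step 1: a perturbation of the noise.}
Fix large integers $m<n$. Let $h_n$ be the continuous function that vanishes outside $[s_n,7s_n]$, equals $\pi\ell_ne_{n+1}$ on $[2s_n,6s_n]$, and is affine on the two remaining intervals. Then
\[
\int|h_n'|^2\dif s=2\pi^2,\qquad \|h_n\|_\infty=\pi\ell_n .
\]
By the Cameron--Martin theorem, $\widetilde Y:=F(Y_0,B+h_n)$ is adapted and almost surely solves the integral equation with $w=B+h_n$. It agrees with $Y$ on $[0,s_n]$. By Lemma \ref{CM},
\begin{equation}\label{close}
\sup_{s\le1}|\widetilde Y_s-Y_s|\to0\quad\text{in probability as }n\to\infty .
\end{equation}

Let $\varphi_k$ and $\widetilde\varphi_k$ be the phases of $(Y,B)$ and $(\widetilde Y,B+h_n)$, and write $\Gamma_k:=\Gamma_k(Y_0,B)$. The perturbation leaves $\Gamma_k$ unchanged for $k<n$ and reverses the sign of $\Gamma_n$. Also $\widetilde\varphi_n=\varphi_n$. Put
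\[
\omega_n:=2\e^{\ii\varphi_n},\qquad
\omega_k:=\e^{\ii\varphi_k}-\e^{\ii\widetilde\varphi_k}\quad(k<n).
\]
Since $T_{k+1}\le s_k$, the variable $\omega_k$ is $\cF_{s_k}$-measurable.

Let $E_{m,n}$ be the event that $Y$ and $\widetilde Y$ stay in $Q$ on $[0,T_m]$. Let
\[
A_k:=\Big\{\sup_{s\le T_k}|B_s|>k\ell_k\Big\},
\]
so that $\mP(A_k)\le Ck^{-2}$. For $m<k\le n$, Lemma \ref{Rec} applies to both paths on $E_{m,n}\setminus A_k$ and gives
\begin{equation}\label{rec}
\varphi_{k-1}-\widetilde\varphi_{k-1}=k^9\Im(\omega_k\Gamma_k)+O(k^{-5}).
\end{equation}

\smallskip\noindent{\sf Step 2: the phases rarely realign.}
For $m<k\le n$, let
\[
A_k':=\Big\{Y_0\in Q,\ \ |\omega_k|\ge k^{-4},\ \ \dist\big(k^9\Im(\omega_k\Gamma_k),2\pi\mZ\big)\le4k^{-4}\Big\}.
\]
We claim that $\mP(A_k')\le Ck^{-2}$, with $C$ independent of $m$ and $n$.

The process $\widehat B_u:=B_{us_k}\cdot e_{k+1}/\ell_k$ is a standard Brownian motion independent of $Y_0$. Write $\Gamma_k=\e^{\ii\widehat B_2}\Gamma_k'$. Then $\Gamma_k'$ depends only on $Y_0$ and on the increments of $\widehat B$ after time $2$. Given $Y_0\in Q$, the integrand is supported in an interval of length $2/k$. Except with probability $C\e^{-k/C}$, the oscillation of $\widehat B$ on this interval is at most $1$. In that case
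\begin{equation}\label{low}
|\Gamma_k'|\ge\cos(1)\,\e^{-3}k^{-4}.
\end{equation}
Let $\mathcal N:=\widehat B_2-\widehat B_1$. This standard normal variable is independent of $\cF_{s_k}\vee\sigma(\Gamma_k')$, and
\[
k^9\Im(\omega_k\Gamma_k)=\lambda\sin(\mathcal N+\theta),\qquad \lambda:=k^9|\omega_k||\Gamma_k'| ,
\]
with $(\lambda,\theta)$ measurable with respect to that $\sigma$-field. If $|\omega_k|\ge k^{-4}$ and \eqref{low} holds, then $\lambda\ge1$, because $k$ is large. Lemma \ref{Sine} with $\delta=4k^{-4}$ proves the claim.

\smallskip\noindent{\sf Step 3: proof of (i).}
Consider an outcome in $E_{m,n}$ that lies in none of the events $A_k$, $A_k'$ with $m<k\le n$. If $|\omega_k|\ge k^{-4}$ and $m$ is large, then \eqref{rec} shows that $\varphi_{k-1}-\widetilde\varphi_{k-1}$ is at distance at least $3k^{-4}$ from $2\pi\mZ$. Hence
\[
|\omega_{k-1}|\ge\frac6\pi k^{-4}\ge(k-1)^{-4}.
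\]
Since $|\omega_n|=2$, downward induction gives $|\omega_m|\ge m^{-4}$. Therefore
\[
\mP(E_{m,n})\le\mP(|\omega_m|\ge m^{-4})+C/m .
\]
Let $n\to\infty$ with $m$ fixed. We have $|\omega_m|\le|Y_{T_{m+1}}-\widetilde Y_{T_{m+1}}|/\ell_m$, which tends to zero in probability by \eqref{close}. Using \eqref{close} again and the fact that $Q$ is open, we obtain
\[
\mP\big(Y_s\in Q\text{ for all }s\le T_m\big)\le\liminf_{n\to\infty}\mP(E_{m,n})\le C/m .
\]
As $m\to\infty$, the left side tends to $\mu(Q)=4c>0$. This contradiction proves (i).

\smallskip\noindent{\sf Step 4: proof of (ii).}
The Gaussian vectors $G-\sqrt{\beta_t/\sigma_t}\,Z$ and $\beta_tG+\sqrt{\beta_t\sigma_t}\,Z$ are independent, and the second has covariance $\beta_t\mI_2$. The representation of $b_t$ as a conditional mean in the proof of Proposition \ref{Weak} therefore gives
\[
b_t(x)=\beta_t'\,\frac{\mE[(V-\xi_0)\,\phi_{\beta_t}(x-\sigma_t\xi_0-\beta_tV)]}{\mE\,\phi_{\beta_t}(x-\sigma_t\xi_0-\beta_tV)} .
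\]
Since $\xi_0$ is bounded, $b$ and $\nabla b$ are bounded on $[t_0,1)\times\mB_R$ for all $t_0>0$ and $R$. Solving the integral equation backward from $t=1$ expresses any solution on $[t_0,1]$ as a measurable function of $(X_1,W)$. If $X_1$ were a function of $(X_0,W)$, the whole path would be one as well. The solution would then be strong, as in Step 3 of the proof of Theorem \ref{ThSDE}. This contradicts (i).

\smallskip\noindent{\sf Step 5: higher dimensions.}
For $d>2$, multiply $\rho_0$ by a continuous compactly supported density in the other variables, and take $\eta=(V,0)+G$ with $G\sim N(0,\mI_d)$. The first two coordinates of any solution satisfy the planar equation. Steps 1--3 apply to these coordinates, with $F$ and $\cF_s$ allowed to depend on all coordinates of $Y_0$ and $B$. Step 4 is unchanged.
\end{proof}

\section{Appendix}

The first lemma is classical (cf.\ \cite{Ha,JZ}). We include its short proof.

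\begin{lemma}\label{Ham}
Let $U$ be a random vector, $s>0$, and $\Lambda(y):=\big(-2\log\mE\e^{-|y-U|^2/(2s)}\big)^{1/2}$. Then
\[
|\Lambda(x)-\Lambda(y)|\le|x-y|/\sqrt s .
\]
If $\mP(|U|\le K_0)\ge1/2$, then $\Lambda(y)\le2+(|y|+K_0)/\sqrt s$.
\end{lemma}

\begin{proof}
Put $Z_y:=(y-U)/\sqrt s$ and $w_y:=\e^{(\Lambda(y)^2-|Z_y|^2)/2}$. Then $\mE w_y=1$ and $\nabla(\Lambda^2/2)(y)=\mE[w_yZ_y]/\sqrt s$. By Jensen's inequality,
\[
\exp\big(|\mE[w_yZ_y]|^2/2\big)\le\mE\big[w_y\e^{|Z_y|^2/2}\big]=\e^{\Lambda(y)^2/2}.
\]
Thus $|\nabla\sqrt{\Lambda^2+\delta}|\le s^{-1/2}$ for every $\delta>0$, which gives the first assertion. For the second, restrict the expectation to $\{|U|\le K_0\}$.
\end{proof}

\begin{lemma}\label{Sine}
Let $\mathcal N\sim N(0,1)$. There is a universal constant $C$ such that, for all $\lambda\ge1$, $\theta\in\mR$ and $\delta\in(0,1)$,
\[
\mP\big(\dist(\lambda\sin(\mathcal N+\theta),2\pi\mZ)\le\delta\big)\le C\sqrt\delta .
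\]
\end{lemma}

\begin{proof}
The density of $\mathcal N+\theta$ modulo $2\pi$ is bounded uniformly in $\theta$. So $\sin(\mathcal N+\theta)$ has density at most $C(1-x^2)^{-1/2}$. The set of $x\in[-1,1]$ with $\dist(\lambda x,2\pi\mZ)\le\delta$ is covered by $C\lambda$ intervals of length $2\delta/\lambda$, and hence has measure at most $C\delta$. The integral of $(1-x^2)^{-1/2}$ over such a set is at most $C\sqrt\delta$.
\end{proof}

\begin{lemma}\label{CM}
Let $B$ be a Brownian motion on $[0,1]$ independent of a random vector $Y_0$, and let $F$ be a Borel map with values in a separable metric space. Let $h_n$ be deterministic Cameron--Martin paths with $\sup_n\int|h_n'|^2<\infty$ and $\|h_n\|_\infty\to0$. Then $F(Y_0,B+h_n)\to F(Y_0,B)$ in probability.
\end{lemma}

\begin{proof}
Given $a>0$, Lusin's theorem provides a compact set $\mathcal K$ on which $F$ is uniformly continuous and such that $\mP((Y_0,B)\notin\mathcal K)\le a$. The Cameron--Martin densities are bounded in $L^2$, so $\mP((Y_0,B+h_n)\notin\mathcal K)\le C\sqrt a$ for all $n$. On the event that both points lie in $\mathcal K$, the distance between their images tends to zero uniformly. Let $a\to0$.
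\end{proof}

\end{document}
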